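# Tangent Gaussian Sampling and Private Riemannian Gradient Steps Are as Hard as Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private (DP) Riemannian optimization perturbs each gradient with noise that is Gaussian in the metric $G$ of the current tangent space. Fast samplers avoid building an orthonormal basis and instead push one standard Gaussian vector through a linear isometry. We determine how far this idea, or any other, can go. For randomized computation trees over the reals, we prove that drawing a single vector within total variation distance $0.99$ of $\mathcal N(0,G^{-1})$ takes $\Omega(d^\omega)$ operations in the worst case, where $\omega$ is the exponent of matrix multiplication. This holds even when $G$, $G^{-1}$ and $\det G$ are all supplied, and it shows that Cholesky sampling has the optimal exponent. The same bound holds for every $(\epsilon,\delta)$-DP mechanism that releases a gradient with small constant error, whether or not it adds noise. For exact isometric transportation, it holds on every open set of metrics. We also obtain matching bounds on the SPD, Stiefel and Grassmann manifolds.

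## 1 Introduction

Differential privacy (Dwork et al., 2006) limits the influence of one record on the output distribution of an algorithm. In optimization it is usually enforced by adding Gaussian noise to each gradient. In Euclidean space, this costs no more than writing the gradient down.

On a Riemannian manifold, the noise has to be isotropic for a metric that changes at every iterate (Han et al., 2022). The paper *Improved Differentially Private Riemannian Optimization* (Anonymous, n.d.) identifies this step as a bottleneck. For a general metric, it considers building an orthonormal basis by Gram–Schmidt. For several matrix manifolds, it gains orders of magnitude by transporting a single sample from a reference point. The resulting costs are $\mathcal O(m^3)$ for $m\times m$ symmetric positive definite (SPD) matrices and $\mathcal O(mr^2)$ for $m\times r$ orthonormal frames. Both still exceed the size of a tangent vector.

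There are reasons to hope for more. Only one vector is needed, and its law need not be exact. The optimizer can already apply the metric and its inverse. Moreover, privacy does not require Gaussian noise, or even additive noise.

In this work, we show that none of these freedoms lowers the worst-case exponent. Our contributions are the following.

1. **Sampling.** One approximate Gaussian sample is as hard as matrix multiplication, even given the covariance, the precision matrix and the determinant (Theorem 1). Applying an exact linear isometry to one vector is equally hard, even for metrics arbitrarily close to the Euclidean one (Theorem 2).
2. **Matrix manifolds.** We determine the exponent of tangent Gaussian sampling for the Affine-Invariant and Bures–Wasserstein metrics, and on the Stiefel and Grassmann manifolds (Corollary 3 and Theorem 4).
3. **Privacy.** Every accurate DP release of a gradient is as hard as matrix multiplication (Theorem 5). With the same inputs, forming and clipping a Riemannian gradient costs $\mathcal O(d^2)$. The overhead of privacy is therefore polynomial in $d$ if and only if $\omega>2$.

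**Organization.** Section 2 fixes the model and reviews earlier work. Section 3 treats general metrics, Section 4 treats matrix manifolds, and Section 5 treats arbitrary private mechanisms. Section 6 concludes. The appendices contain all proofs.

## 2 Preliminaries and related work

**Tangent Gaussian.** In coordinates, a tangent space is $\mathbb R^d$ with the norm $\|\nu\|_G=(\nu^TG\nu)^{1/2}$, where $G\succ0$. The tangent Gaussian with unit standard deviation is $\mathcal N(0,G^{-1})$. We call
$$\mathcal D(G)=(G,\ G^{-1},\ \det G)$$
the *metric data*. Given $\mathcal D(G)$, inner products, linear systems and the conversion of a Euclidean gradient to a Riemannian one each cost $\mathcal O(d^2)$.

**Model of computation.** We extend the algebraic computation trees of Ben-Or (1983). A *program* is a possibly infinite rooted tree. Initially it has available its inputs, arbitrary real constants, and the coordinates of a random seed $z\in\mathbb R^{\mathbb N}$. The law of $z$ is arbitrary but independent of the input. An internal node either branches on the sign of an available value or computes a new value with one of these *gates*:

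- $+$, $-$, $\times$ or $/$;
- a root $x^{1/j}$ of a value $x>0$;
- $\varphi(x)$, where $x$ lies in a compact interval attached to the node and $\varphi$ is real analytic near that interval.

No run may use a gate outside its domain, which sign tests can enforce. A leaf outputs a list of available values. The *cost* is the supremum, over admissible inputs, of the expected number of internal nodes visited.

The model contains Cholesky and Krylov samplers, rejection sampling, and Metropolis chains for Gaussian targets, with adaptive stopping rules. Preprocessing of the randomness is free.

**Matrix multiplication.** Let $\mathrm R\langle a,b,c\rangle$ be the real tensor rank of multiplying an $a\times b$ matrix by a $b\times c$ matrix. Let $\underline{\mathrm R}(k)$ be the complex border rank of $k\times k$ multiplication. It is the least $r$ such that the trilinear form $\mathrm{Tr}(QZP^T)$ is a limit of tensors of rank at most $r$. We set $\underline{\mathrm R}(0)=0$. The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$, and
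$$\underline{\mathrm R}(k)\ge k^\omega$$
(Bini, 1980; Bürgisser et al., 1997, Chapters 15 and 20). A recent preprint gives $\omega\le9/4$ (OpenAI, 2026). Block elimination computes a Cholesky factor in $d^{\omega+o(1)}$ operations (Bunch & Hopcroft, 1974).

**Lower bounds in linear algebra.** Baur & Strassen (1983) show that the determinant is as hard as matrix multiplication. The result closest to ours is due to Bürgisser et al. (1991), who prove the same for finding an entire orthogonal basis of a quadratic form. This covers explicit basis construction, but not the generation of one random vector.

Andrews & Forbes (2022) degenerate polynomials in determinantal ideals to products of leading principal minors. Andrews (2022) extracts the matrix multiplication tensor from such products. Our Lemma 8 builds on these two ideas, and Lemma 7 is a derivative count in the style of Strassen (1973). We need further arguments because a sampler computes no prescribed function, and because we supply the inverse and the determinant for free.

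**Gaussian sampling.** Chewi et al. (2023) prove lower bounds on the number of matrix–vector queries needed to sample a Gaussian. Such bounds do not apply to algorithms that read the entries of the matrix.

## 3 Cost of sampling from the tangent Gaussian

In this section, we consider a general metric. The proofs are in Appendices B.1 and B.2.

### 3.1 Sampling by any method

**Theorem 1 (One sample).** *Let $0\le\eta<1$. Suppose that for every $0\prec G\prec I_d$, a program with input $\mathcal D(G)$ outputs a vector whose law is within total variation distance $\eta$ of $\mathcal N(0,G^{-1})$. Then its cost is at least*
$$\frac{1-\eta}{20}\ \underline{\mathrm R}\Big(\Big\lfloor\frac{(1-\eta)d}{300}\Big\rfloor\Big)=\Omega_\eta(d^\omega).$$

Thus the exponent of multivariate normal sampling is exactly $\omega$.

**Remark 1.** The proof uses metrics whose eigenvalues lie on widely separated scales, and examines the leading coefficient of every intermediate value. There are two cases.

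- If these coefficients depend on many ratios of consecutive scales, their third derivatives contain matrix multiplication. We differentiate along complex symmetric matrices $X$ with $X^2=0$. There $(I+X)^{-1}$ and $\det(I+X)$ are affine, so the free inputs give no help.
- If the coefficients ignore such a ratio, the whole computation is even in the corresponding scale factor. A correct sample has a coordinate whose size is proportional to that factor.

### 3.2 Sampling by isometric transportation

The metrics used for Theorem 1 are ill conditioned. For exact transportation, the bound holds near every metric.

**Theorem 2 (One transported vector).** *Let $\mathcal U$ be a nonempty open set of SPD matrices. For each $G\in\mathcal U$, let $\mathrm{LI}(G)\in\mathbb R^{d\times d}$ satisfy $\mathrm{LI}(G)^TG\,\mathrm{LI}(G)=I$. Suppose that a deterministic program, using only arithmetic, roots and branches, maps $(\mathcal D(G),x)$ to $\mathrm{LI}(G)x$ for all $G\in\mathcal U$ and $x\in\mathbb R^d$. Then its cost is at least $\frac1{10}\underline{\mathrm R}(\lfloor d/150\rfloor)$.*

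For general metrics, implicit and explicit basis construction therefore have the same exponent, whichever isometry is chosen.

## 4 Cost of sampling for different manifolds

We now turn to structured metrics. Table 1 summarizes the results, which are proved in Appendices B.3 and B.4.

**Table 1:** Cost of one tangent Gaussian sample. The lower bounds allow any fixed total variation error below one.

| Geometry | Anonymous (n.d.) | Lower bound | Upper bound |
|---|---|---|---|
| General metric | $\mathcal O(d^2)$ inner products | $\Omega(d^\omega)$ | $d^{\omega+o(1)}$ |
| SPD, Affine-Invariant | $\mathcal O(m^3)$ | $\Omega(m^\omega)$ | $m^{\omega+o(1)}$ |
| SPD, Bures–Wasserstein | $\mathcal O(m^3)$ | $\Omega(m^\omega)$ | $m^{\omega+o(1)}$ |
| Stiefel and Grassmann, $m\ge2r\ge4$ | $\mathcal O(mr^2)$ | $\Omega(\mathrm R\langle r,m,r\rangle)$ | two products with side lengths $r,m,r$ |

### 4.1 SPD manifold

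The Affine-Invariant (AI) metric at $W$ is $\mathrm{Tr}(W^{-1}UW^{-1}V)$. The Bures–Wasserstein (BW) metric is $\frac12\mathrm{Tr}(\mathcal L_W[U]V)$, where $\mathcal L_W[U]$ solves $\mathcal LW+W\mathcal L=U$.

**Corollary 3 (SPD matrices).** *Fix $\eta<1$. For either metric, a program that takes any $W\in\mathrm{SPD}(m)$ and samples the tangent Gaussian at $W$ within total variation distance $\eta$ has cost $\Omega_\eta(m^\omega)$. Exact sampling is possible at cost $m^{\omega+o(1)}$.*

The lower bound applies even if only the last column of the sample is requested.

### 4.2 Stiefel and Grassmann manifolds

Here the input is $W\in\mathbb R^{m\times r}$ with $W^TW=I$. The tangent space $T_W$ is $\{U:W^TU+U^TW=0\}$ for the Stiefel manifold and $\{U:W^TU=0\}$ for the Grassmann manifold. Both carry the Frobenius metric, so conditioning plays no role.

**Theorem 4 (Orthonormal frames).** *Let $2\le r<m$ and $\eta<1$. On either manifold, a program whose output is within total variation distance $\eta$ of the tangent Gaussian at every $W$ has cost at least*
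$$\frac{1-\eta}{4}\ \mathrm R\big\langle\lfloor r/2\rfloor,\ m-r,\ \lceil r/2\rceil\big\rangle .$$

For $m\ge2r$, block partitioning shows that this rank is within a constant factor of $\mathrm R\langle r,m,r\rangle$. Conversely, projecting a standard Gaussian matrix onto $T_W$ takes two products with these side lengths.

## 5 Cost of a private Riemannian gradient step

In this section, we allow any method of privatizing the gradient, including rounding, thresholding and data-dependent noise.

### 5.1 Lower bound

**Definition 1 (Gradient mechanism).** A *gradient mechanism* is a program with input $(\mathcal D(G),g,Gg)$, where $0\prec G\prec I$ and $\|g\|_G\le1$, and output $\mathcal R_G(g)\in\mathbb R^d$. It is *$(\epsilon,\delta)$-DP at sensitivity $\Delta$* if
$$\mathbb P[\mathcal R_G(g)\in A]\le e^\epsilon\,\mathbb P[\mathcal R_G(g')\in A]+\delta$$
for all $G$, all Borel sets $A$, and all admissible $g,g'$ with $\|g-g'\|_G\le\Delta$. Its *error* is
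$$\sup_{G,g}\ \mathbb E\min\{1,\|\mathcal R_G(g)-g\|_G^2\}.$$

The metric is public. The vectors $g$ and $Gg$ are the Riemannian and Euclidean gradients. An average of $n$ gradients clipped to norm one has sensitivity $2/n$.

**Theorem 5 (Any private mechanism).** *Let $\epsilon\ge0$, $0\le\delta<1$, $\Delta>0$, and $\lambda=(1-\delta)/(1+e^\epsilon)$. A gradient mechanism that is $(\epsilon,\delta)$-DP at sensitivity $\Delta$ and has error at most $\lambda/8$ has cost at least*
$$\frac{\lambda}{40}\ \underline{\mathrm R}\Big(\Big\lfloor\frac{\lambda d}{600}\Big\rfloor\Big)=\Omega_\lambda(d^\omega).$$
*Under the same privacy and error requirements, releasing a tangent vector on $\mathrm{SPD}(m)$ with the AI or BW metric costs $\Omega_\lambda(m^\omega)$.*

The proof is in Appendix B.5. The bound does not weaken as $\Delta\to0$, so a larger dataset does not help.

### 5.2 Discussion

1. **Tightness.** For $0<\epsilon<1$ and $\delta>0$, the tangent Gaussian mechanism has error $\mathcal O(d\Delta^2\log(2/\delta)/\epsilon^2)$ and cost $d^{\omega+o(1)}$. For bounded $\epsilon$, the error threshold is also of the right order. Releasing $g$ with probability $\delta$, and zero otherwise, is private, has constant cost, and has error $1-\delta$.
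2. **Conditioning.** Theorems 1 and 5 use metrics of unbounded condition number, and we do not quantify how large it must be. Some ill conditioning is necessary if $\omega>2$. At condition number $\kappa$, $\mathcal O(\sqrt\kappa\log d)$ matrix–vector products suffice for constant accuracy (Chewi et al., 2023).
3. **Scope.** The bounds concern one release of an aggregated gradient. They do not exclude sharing work between iterations. The model omits the floor function and unrestricted exponentials and logarithms, and we do not treat the Log-Euclidean metric.

## 6 Conclusion

We have shown that one tangent Gaussian sample, one isometrically transported vector and one private gradient release all have the exponent of matrix multiplication. This remains true when the inverse and determinant of the metric are known. Better worst-case exponents will require faster matrix multiplication, restrictions on the metric, or reuse of work across steps.

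## References

R. Andrews. On matrix multiplication and polynomial identity testing. *FOCS*, 2022. arXiv:2208.01078.

R. Andrews and M. A. Forbes. Ideals, determinants, and straightening: proving and using lower bounds for polynomial ideals. *STOC*, 2022.

Anonymous. Improved differentially private Riemannian optimization. Manuscript, n.d.

W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22, 1983.

M. Ben-Or. Lower bounds for algebraic computation trees. *STOC*, 1983.

R. Bhatia, T. Jain, and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 37, 2019.

D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, 17, 1980.

J. R. Bunch and J. E. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. *Mathematics of Computation*, 28, 1974.

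P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.

P. Bürgisser, M. Karpinski, and T. Lickteig. Some computational problems of linear algebra as hard as matrix multiplication. *Computational Complexity*, 1, 1991.

S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023. arXiv:2304.02599.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 84, 1996.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

A. Han, B. Mishra, P. Jawanpuria, and J. Gao. Differentially private Riemannian optimization. arXiv:2205.09494, 2022.

T. Y. Lam. *Introduction to Quadratic Forms over Fields*. AMS, 2005.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

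V. Strassen. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264, 1973.

## A Details about degenerate metrics

### A.1 The inputs and their expansions

We assume $d\ge150$, since the bounds are otherwise zero. Split $\{1,\dots,d\}$ into consecutive blocks $I_1,\dots,I_5$, with $|I_3|=\lfloor d/5\rfloor$ and the other blocks at least as large. Put
$$J=\{a:\ a-1,\dots,a+3\in I_3\},\qquad\text{so that }|J|\ge d/6.$$

A *parameter* is a triple $p=(L,s,u)$, with $L$ unit lower triangular, $s\in(0,\infty)^d$ and $u\in\mathbb R^d$. For $t>0$, define
$$T=L\,\mathrm{diag}\big(s_lt^{\,l-d-1}\big)_{l=1}^d,\qquad G=(TT^T)^{-1},\qquad g=Tu,\qquad Gg=T^{-T}u. \tag{1}$$
Then $\|\nu\|_G=\|T^{-1}\nu\|_2$, and $G\prec I$ for small $t$. If the program outputs $y$ on this input, we write $Y(p,t)=T^{-1}y$. We set $Y=0$ if it does not halt.

Let $U$ be a connected open set of parameters. A complex-valued function is *tame* on $U$ if, for small $t>0$, it equals
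$$t^eH(p,t^{1/N}),$$
where $N\ge1$ and $Ne$ are integers and $H$ is analytic near $U\times\{0\}$. It is *regular* if this can be arranged so that its *leading coefficient* $h=H(\cdot,0)$ has no zero on $U$. We use the vector fields
$$D_a=s_a\partial_{s_a}-s_{a+1}\partial_{s_{a+1}},\qquad \Theta_a=u_{a+1}\partial_{u_a}-u_a\partial_{u_{a+1}}.$$

**Definition 2 (Formal run).** A *formal run of length $S$ at $p_0$* is a finite list of functions, called *values*, each of which is zero or regular near $p_0$. It consists of the entries of $(\mathcal D(G),g,Gg)$ from (1), constants, and at most $S$ further values obtained from earlier ones by gates. A root gate may use any continuous branch of the root of a nonzero value.

We also require that every $u_l$ is nonzero at $p_0$. For each leading coefficient $h$, each of the functions $D_ah$ and $\Theta_ah$ must be either nonzero at $p_0$ or identically zero near $p_0$.

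An index $a$ is *seen* if $D_ah(p_0)\ne0$ or $\Theta_ah(p_0)\neq0$ for some leading coefficient $h$. An index $a\in J$ is *hidden* if neither $a$ nor $a+1$ is seen.

**Lemma 6.** *Fix a program, a seed and an integer $S$. For almost every $p_0$, the first $S$ steps follow a single path for all $p$ near $p_0$ and all small $t$, and their values form a formal run at $p_0$.*

*Proof.* Inputs, constants and seed coordinates are tame. For a nonzero tame function, take the first coefficient of its expansion in $t^{1/N}$ that is not identically zero. This coefficient is analytic, so it vanishes only on a null set. Near every other point, the function is regular.

Sums and products of tame functions are tame. Inverses and roots of regular functions are locally regular. A real regular function has locally constant sign for small $t$, which determines the next branch. If it stays in a compact interval, then $e\ge0$, so an analytic gate applied to it gives a tame function.

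Induct on the number of steps, discarding at each stage the null sets in a countable cover by neighborhoods. Finally, discard the zero sets of the $u_l$ and of those $D_ah$ and $\Theta_ah$ that do not vanish identically. □

We call such a $p_0$ *generic* for the seed. Its run is *short* if it halts within $S$ steps for all small $t$.

### A.2 Seen indices force matrix multiplication

**Lemma 7.** *Apply $S$ gates, each a smooth or holomorphic function of at most two earlier values, to inputs that depend on vector variables $x,y,w$. Let subscripts denote derivatives at the origin.*

1. *If the inputs are $C^2$ and satisfy $f_{xy}=0$, then the bilinear forms $f_{xy}$ of all values lie in the span of $2S$ fixed forms of rank at most one.*
2. *If the inputs are affine and $\Psi$ is a linear combination of values, then $\Psi_{xyw}$ has rank at most $10S$.*

*Proof.* For $f=\varphi(f^1,f^2)$, the chain rule gives
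$$f_{xy}=\sum_i\varphi_if^i_{xy}+\sum_if^i_x\otimes\Big(\sum_j\varphi_{ij}f^j_y\Big).$$
Each gate thus introduces at most two rank-one forms, which proves Statement 1. Next,
$$f_{xyw}=\sum_i\varphi_if^i_{xyw}+\sum_{i,j}\varphi_{ij}\big(f^i_{xy}f^j_w+f^i_{xw}f^j_y+f^i_{yw}f^j_x\big)+\sum_{i,j}f^i_xf^j_y\Big(\sum_l\varphi_{ijl}f^l_w\Big).$$
Unroll this recursion in $\Psi_{xyw}$. By Statement 1, all terms of the type $f^i_{xy}f^j_w$ together have rank at most $2S$. The same holds for the other two types. The last sums contribute at most $4S$. □

**Lemma 8.** *If a formal run of length $S$ has at least $12k$ seen indices in $J\cup(J+1)$, then $\underline{\mathrm R}(k)\le10S$.*

*Proof.* Assume $k\ge1$. Write $p_0=(L_0,s,u)$, and write each nonzero value as $f=t^{e_f}H_f$, with leading coefficient $h_f$. By avoiding finitely many proper subspaces, choose constants $c_f$ such that $\psi=\sum_fc_fh_f$ satisfies
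$$(D_a\psi,\Theta_a\psi)(p_0)\ne(0,0)\quad\text{for every seen }a. \tag{2}$$

**Step 1: a limit of linear combinations of values.** For complex symmetric $M$ near $I$, let $M=KK^T$ be the Cholesky factorization. Here $K$ is lower triangular, holomorphic in $M$, and equal to $I$ at $M=I$. Put $T_0=T(p_0,t)$. Then $T_0K=T(p(M,t),t)$, where
$$p(M,t)=\Big(L_0\Lambda,\ (s_lK_{ll})_l,\ K^{-1}u\Big),\qquad \Lambda_{ij}=\frac{K_{ij}s_i}{K_{jj}s_j}\,t^{i-j}\quad(i\ge j),$$
and $\Lambda$ is lower triangular. This map is holomorphic near $(I,0)$. It satisfies $p(I,t)=p_0$, and $\Lambda=I$ at $t=0$. The inputs at $p(M,t)$ are
$$G^{-1}=T_0MT_0^T,\quad G=T_0^{-T}M^{-1}T_0^{-1},\quad \det G=\frac{(\det T_0)^{-2}}{\det M},\quad g=T_0u,\quad Gg=T_0^{-T}M^{-1}u. \tag{3}$$

For fixed small $t$, the gates extend holomorphically to complex $M$ near $I$. The function
$$\Psi_t(M)=\sum_fc_ft^{-e_f}f=\sum_fc_fH_f\big(p(M,t),t^{1/N}\big)$$
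is a linear combination of values. The right side is jointly holomorphic in $(M,t^{1/N})$. As $t\to0$, its Taylor coefficients at $I$ therefore converge to those of
$$\Psi_0(M)=\psi\big(L_0,(s_lK_{ll})_l,K^{-1}u\big).$$

**Step 2: a quadratic form of large rank.** Let $C_j$ be a symmetric matrix near the identity, indexed by $I_j$, with Cholesky factor $K_j$. Define
$$\chi(C_1,\dots,C_5)=\psi\Big(L_0,\ \big(s_l(K_j)_{ll}\big)_{j,\,l\in I_j},\ \big(K_j^Tu_{I_j}\big)_j\Big).$$
To first order, the Cholesky factor of $I+X$ is $I$ plus the strictly lower part of $X$ plus half its diagonal. Hence the derivative of $\chi$ in $C_3$ at $(I,\dots,I)$ is $X\mapsto\mathrm{Tr}(BX)$, where
$$2B_{il}=b_{\min(i,l)}u_iu_l+\mathbf 1_{i=l}\,s_l\,\partial_{s_l}\psi,\qquad b_l=\frac{\partial_{u_l}\psi}{u_l},\qquad i,l\in I_3.$$
All derivatives of $\psi$ are taken at $p_0$.

Let $\mathcal V=\{x\in\mathbb C^{I_3}:u_{I_3}^Tx=0\}$. It has the basis $x_a=\mathbf e_a/u_a-\mathbf e_{a+1}/u_{a+1}$, for $a,a+1\in I_3$. Fix $\mu\in\mathbb C$ and put $w_l=(s_l\partial_{s_l}\psi-2\mu)/u_l^2$. Then
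$$\frac{2(B-\mu I)_{il}}{u_iu_l}=b_{\min(i,l)}+\mathbf 1_{i=l}w_l .$$
Taking differences in both indices shows that the form $2(B-\mu I)$ is tridiagonal in the basis $(x_a)$. For $a\in J\cup(J+1)$, the three entries of row $a$ are
$$-w_a,\qquad b_{a+1}-b_a+w_a+w_{a+1},\qquad -w_{a+1}.$$
If they all vanish, then $w_a=w_{a+1}=0$ and $b_a=b_{a+1}$, so $D_a\psi=\Theta_a\psi=0$. By (2), at least $12k$ rows are nonzero. Distinct rows whose indices agree modulo three have disjoint supports. Therefore
$$\operatorname{rank}\,(B-\mu I)|_{\mathcal V}\ge4k\quad\text{for every }\mu\in\mathbb C. \tag{4}$$

We claim that some matrix $V_3$ with $k$ columns in $\mathcal V$ satisfies
$$V_3^TV_3=0,\qquad V_3^TBV_3=I_k. \tag{5}$$
Suppose that $V$ has these properties with $j<k$ columns. The subspace $\mathcal V'=\{x\in\mathcal V:V^Tx=V^TBx=0\}$ has codimension at most $2j$ in $\mathcal V$. Restriction to it lowers the rank of a quadratic form by at most $4j$.

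Since $u$ is real, $x^Tx$ is nondegenerate on $\mathcal V$, and $\dim\mathcal V\ge4k$ by (4). So $x^Tx$ has rank at least four on $\mathcal V'$ and is an irreducible polynomial there. By (4), $x^TBx$ is not a scalar multiple of it on $\mathcal V'$. The Nullstellensatz gives $x\in\mathcal V'$ with $x^Tx=0$ and, after scaling, $x^TBx=1$. Appending $x$ to $V$ proves the claim by induction.

**Step 3: a slice on which all inputs are affine.** For $j\ne3$, choose a real $|I_j|\times k$ matrix $V_j$ with orthonormal columns orthogonal to $u_{I_j}$. This is possible because $12k\le|I_3|\le|I_j|$. Regard each of $V_1,\dots,V_5$ as a $d\times k$ matrix supported on its block, and put
$$U_1=V_1+\mathrm iV_4,\qquad U_2=V_2+\mathrm iV_5,\qquad U_3=V_3.$$
Then $U_i^TU_j=0$ for all $i,j$. For $Z,P,Q\in\mathbb C^{k\times k}$, let
$$X_0=U_2ZU_1^T+U_3PU_1^T+U_3QU_2^T,\qquad X=X_0+X_0^T,\qquad M=I+X.$$
We have $X^2=0$, so $M^{-1}=I-X$ and $\det M=1$. All inputs (3) are thus affine in $(Z,P,Q)$. By Lemma 7, the part of $\Psi_t(I+X)$ that is trilinear in $(Z,P,Q)$ has rank at most $10S$. The trilinear part of $\Psi_0(I+X)$ therefore has border rank at most $10S$.

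**Step 4: computing the trilinear part.** Let $u^{(j)}$ equal $u$ on $I_j$ and zero elsewhere. Since $Xu^{(j)}=0$, we have $K^Tu^{(j)}=K^{-1}u^{(j)}$. The left side is supported on blocks up to $j$, and the right side on blocks from $j$ onward. Both are therefore supported on $I_j$. If $K_j$ is the $j$th diagonal block of $K$, this gives $K^{-1}u=(K_j^Tu_{I_j})_j$. Consequently
$$\Psi_0(M)=\chi(C_1,\dots,C_5),\qquad C_j=K_jK_j^T=M_{jj}-M_{j,<j}M_{<j,<j}^{-1}M_{<j,j},$$
where the subscripts of $M$ refer to blocks.

The diagonal blocks of $X$ vanish, so $C_j-I$ has no terms of degree below two. The cubic part of $\Psi_0$ is hence a linear function of the cubic parts of the $C_j$.

The matrices $C_1,C_2$ are determined by the principal submatrix of $M$ on $I_1\cup I_2$, which involves only $Z$. Let $K'$ be the principal submatrix of $K$ on $I_4\cup I_5$. Then $(K'K'^T)^{-1}$ is the corresponding submatrix of $M^{-1}=I-X$, so $C_4,C_5$ also involve only $Z$. Finally, the cubic part of $C_3$ is
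$$X_{32}X_{21}X_{13}+X_{31}X_{12}X_{23}=V_3\big(QZP^T+PZ^TQ^T\big)V_3^T.$$
By (5), the trilinear part of $\Psi_0$ is $2\,\mathrm{Tr}(QZP^T)$. □

### A.3 Hidden indices force a symmetry

Fix $a\in J$. For $\sigma>0$ and $v$ on the unit sphere $\mathbb S^2$, let $p[\sigma,v]$ be obtained from $p$ by the replacements
$$(s_a,s_{a+1})\to(\sigma s_a,\ s_{a+1}/\sigma),\qquad (u_a,u_{a+1},u_{a+2})\to\rho v,$$
where $\rho=\|(u_a,u_{a+1},u_{a+2})\|_2$. These replacements preserve $\|u\|_2$ and $\det G$.

Consider the functions $\sigma^jv_1^{m_1}v_2^{m_2}v_3^{m_3}$ on $(0,\infty)\times\mathbb S^2$, with $j\in\mathbb Z$ and integers $m_i\ge0$. Let $\mathcal P^+$ be the real span of those with $j+m_1+m_2$ even, and $\mathcal P^-$ the span of those with this sum odd. Then $\mathcal P^+$ is a ring and $\sigma^{-1}\mathcal P^+=\mathcal P^-$.

**Lemma 9.** *Fix a seed and a generic $p$ whose run is short and in which $a$ is hidden. There is a Laurent series in $t^{1/N}$ with coefficients in $\mathcal P^-$ that, for each $(\sigma,v)\in(0,\infty)\times\mathbb S^2$, converges to $Y_a(p[\sigma,v],t)$ for all sufficiently small $t$.*

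*Proof.* We show by induction along the path that, for each $(\sigma,v)$ and small $t$, the run at $p[\sigma,v]$ follows the same path as the run at $p$, and that each value is given by a convergent series with coefficients in $\mathcal P^+$.

The inputs have this form. By (1), their coefficients are linear combinations of $1$, $\sigma^{\pm2}$, $\sigma^{\pm1}v_1$, $\sigma^{\pm1}v_2$ and $v_3$. Sums and products preserve the form.

Suppose that a value $f$ has this form. For $p[\sigma,v]$ near $p$, compare its series with the expansion from Lemma 6. Elements of $\mathcal P^+$ are analytic on a connected manifold, so they are determined by their restrictions to an open set. If $f$ is zero in the formal run, its series is therefore zero everywhere.

Otherwise, the first nonzero coefficient of the series agrees near $p$ with $h_f(p[\sigma,v])$. The field $D_a$ equals $\sigma\partial_\sigma$, and $\Theta_a,\Theta_{a+1}$ span the tangent plane of the sphere wherever $u_{a+1}\ne0$. All three fields annihilate $h_f$ near $p$, because $a$ is hidden. The first coefficient is thus locally constant, and hence constant. So
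$$f=ct^e(1+f_+),$$
where $c\neq0$ is a constant and $f_+$ has positive exponents and coefficients in $\mathcal P^+$.

In particular, the eventual sign of $f$ does not depend on $(\sigma,v)$, so the next branch is the same. Up to a factor of the form $c't^{e'}$, an inverse, root or analytic function of $f$ is obtained by substituting a series with positive exponents into a convergent power series with constant coefficients. Each new coefficient is a polynomial in finitely many old ones, and so lies in $\mathcal P^+$. This completes the induction.

Finally, $Y_a=(\sigma s_a)^{-1}t^{d+1-a}(L^{-1}y)_a$ has coefficients in $\sigma^{-1}\mathcal P^+=\mathcal P^-$. □

### A.4 Averaging over the seed

Let $p$ be uniform on the following box. The $s_l$ and the entries of $L$ below the diagonal lie in $(1,2)$. All $u_l$ are positive, with
$$\frac1{2|J|}<u_a^2<\frac3{4|J|}\quad(a\in J),\qquad u_l^2<\frac1{4d}\quad(l\notin J).$$
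Thus $\|u\|_2<1$. Let $v$ be uniform on an open cap of $\mathbb S^2$ around $\mathbf e_3=(0,0,1)$, and let $p$, $v$ and the seed $z$ be independent.

From now on, $t$ tends to zero through reciprocals of integers, and $\sigma$ ranges over positive integers and their reciprocals. All events below are then Borel.

**Lemma 10.** *Let $0<\alpha\le1$, and let $\mathsf E_a$, for $a\in J$, be events with $\sum_a\mathbb P(\mathsf E_a)\le(1-\alpha)|J|$. Suppose that for every $S$, every seed, and every generic $p$ with a short run in which $a$ is hidden, $\mathsf E_a$ holds for almost every $v$. Then the cost $\mathsf C$ of the program is at least $\frac\alpha{20}\underline{\mathrm R}(\lfloor\alpha d/300\rfloor)$.*

*Proof.* Assume $\mathsf C<\infty$ and take $S=\lfloor2\mathsf C/\alpha\rfloor$. A generic run that is not short takes more than $S$ steps for all small $t$. By Markov's inequality and Fatou's lemma, this has probability at most $\alpha/2$.

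The expected number of events $\mathsf E_a$ that fail is at least $\alpha|J|$. So, with positive probability, the run is short and at least $\alpha|J|/2$ of them fail. By Fubini's theorem, some seed and generic $p$ give a short run with at least $\alpha|J|/2$ indices of $J$ that are not hidden.

This run has at least $\alpha|J|/4\ge\alpha d/24$ seen indices in $J\cup(J+1)$. Lemma 8 gives $\underline{\mathrm R}(\lfloor\alpha d/300\rfloor)\le10S\le20\mathsf C/\alpha$. □

## B Proofs

### B.1 Proof of Theorem 1

A sampler ignores $g$, so the series of Lemma 9 does not depend on $v$. Evaluating it at $v=\mathbf e_3$ shows that its coefficients contain only odd powers of $\sigma$.

Let $Y^*(\sigma)=\lim_{t\to0}|Y_a(p[\sigma,v],t)|$, and let $q(\sigma)t^e$ be the first nonzero term of the series, if there is one.

- If the series is zero or $e>0$, then $Y^*=0$.
- If $e<0$, then $Y^*(\sigma)=\infty$ for all large $\sigma$.
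- If $e=0$, then $Y^*=|q|$. Since $q$ has no constant term, this tends to $0$ or $\infty$ as $\sigma\to\infty$.

Let $\mathsf E_a$ be the following event: for every $\theta\in(0,1)$ and all sufficiently large $\sigma$, we have $|Y_a(p[\sigma,v],t)|\notin[\theta,1/\theta]$ for all sufficiently small $t$. We have shown that $\mathsf E_a$ holds whenever the run is short and $a$ is hidden.

For each admissible input, the law of $Y_a$ is within total variation distance $\eta$ of $\mathcal N(0,1)$. Two applications of Fatou's lemma give
$$\mathbb P(\mathsf E_a)\le\eta+\mathbb P\big(|\mathcal N(0,1)|\notin[\theta,1/\theta]\big).$$
Let $\theta\to0$ and apply Lemma 10 with $\alpha=1-\eta$. □

### B.2 Proof of Theorem 2

Let the cost be $S<\infty$. The finitely many paths partition the inputs into semialgebraic sets. Hence one path is followed on some connected open set $\mathcal U'\times\mathcal X$ of pairs $(G,x)$ with $\mathcal U'\subseteq\mathcal U$. Fix $x_0\in\mathcal X$ and regard its coordinates as constants.

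The values on this path are analytic functions of $G$. They generate a field $F$, obtained from $\mathbb C(G)$ by successively adjoining roots. The matrix $\mathrm{LI}(G)$ is the Jacobian of the output with respect to $x$ at $x_0$. By the chain rule, its entries are polynomials in the values and the inverses of nonzero values.

**Continuation to degenerate metrics.** The tame functions on a connected open set $U$ form an integral domain. The substitution (1) embeds $\mathbb C(G)$ in its fraction field. We extend this embedding gate by gate, shrinking $U$ so that the image of every nonzero value is regular.

Only a root gate $f^j=f'$ can enlarge the field. After shrinking $U$, the image of the polynomial $X^j-f'$ splits into linear factors with regular roots. The minimal polynomial of $f$ divides $X^j-f'$, so the embedding extends to $f$.

At almost every $p_0$ in the final set $U$, the images give a formal run of length $S$. The identity $\mathrm{LI}^TG\,\mathrm{LI}=I$ holds in $F$, and so it holds for the images.

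**No index is hidden.** Suppose that $a\in J$ is hidden. Restrict to the surface through $p_0$ on which $(s_a,s_{a+1},s_{a+2})$ is multiplied entrywise by
$$\big(\tau_1^{1/2},\ \tau_2^{1/2},\ (\tau_1\tau_2)^{-1/2}\big),$$
with $(\tau_1,\tau_2)$ near $(1,1)$. The fields $D_a,D_{a+1}$ span its tangent planes, so all leading coefficients are constant on it. The entries of $\mathcal D(G)$ are Laurent polynomials in $t,\tau_1,\tau_2$.

The substitution argument of Lemma 9 now shows that every value of the program, and the inverse of every nonzero one, is a series with coefficients in $\mathbb C[\tau_1^{\pm1},\tau_2^{\pm1}]$. Therefore $G$ is congruent to $I_d$ over the field $\mathbb K=\mathbb C(\tau_1,\tau_2)((t^{1/N}))$.

By (1), $G$ is also congruent over $\mathbb K$ to $\mathrm{diag}(\tau_1,\tau_2,\tau_1\tau_2,1,\dots,1)$. Witt's cancellation theorem allows a common orthogonal summand to be removed from two congruent forms (Lam, 2005, Chapter I). Hence $\mathrm{diag}(\tau_1,\tau_2,\tau_1\tau_2)$ is congruent to $I_3$. Since $\mathrm i\in\mathbb K$, the equation
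$$\tau_1x_1^2+\tau_2x_2^2+\tau_1\tau_2x_3^2=0$$
has a nonzero solution in $\mathbb K^3$.

Taking the lowest order in $t$ and clearing denominators gives a nonzero solution in $\mathbb C[\tau_1,\tau_2]^3$. The lexicographically leading monomials of the nonzero summands have different exponent parities, so they cannot cancel. This is a contradiction.

Thus at least $|J|/2\ge d/12\ge12\lfloor d/150\rfloor$ indices in $J\cup(J+1)$ are seen. Lemma 8 completes the proof. □

### B.3 Proof of Corollary 3

Let $m=d+1$ and $0\prec G\prec I$. For $g\in\mathbb R^d$, put
$$\iota(g)=\begin{pmatrix}0&g\\ g^T&0\end{pmatrix}.$$
For the AI metric at $W=\mathrm{diag}(G^{-1},1)$, we have $\|\iota(g)\|_W^2=2g^TGg$. For the BW metric at $W=\mathrm{diag}(G^{-1}-I,1)$, we have $\mathcal L_W[\iota(g)]=\iota(Gg)$, and so $\|\iota(g)\|_W^2=g^TGg$.

In both cases, the orthogonal complement of the image of $\iota$ consists of the block diagonal symmetric matrices. The off-diagonal block of a tangent Gaussian therefore has law $\mathcal N(0,G^{-1})$, after multiplication by $\sqrt2$ in the AI case. The reduction uses $\mathcal O(m)$ operations, so Theorem 1 gives the lower bound.

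For the upper bounds, compute $W=CC^T$ and let $Z$ be a standard Gaussian $m\times m$ matrix. The map $U\mapsto CUC^T$ is an AI isometry from the tangent space at $I$ to that at $W$. Hence $C(Z+Z^T)C^T/2$ is an AI sample.

The quotient description of the BW metric (Bhatia et al., 2019) suggests the sample $CZ+Z^TC^T$. In an eigenbasis of $W$, with eigenvalues $\beta_i$, its upper triangular entries are independent centered Gaussians. Their variances are $\beta_i+\beta_j$ off the diagonal and $4\beta_i$ on it. This is the tangent Gaussian for the squared norm $\frac12\sum_{i,j}U_{ij}^2/(\beta_i+\beta_j)$. □

### B.4 Proof of Theorem 4

We use standard facts about sets and maps definable in the o-minimal structure $\mathbb R_{\rm an}$ (van den Dries & Miller, 1996). A definable subset of a definable manifold differs from its interior by a null set. A definable map has a definable right inverse on its image. A definable map on an open set is $C^2$ on a dense open subset.

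Let the cost be $\mathsf C<\infty$, and put $S=\lfloor2\mathsf C/(1-\eta)\rfloor$. A run exceeds $S$ steps with probability at most $(1-\eta)/2$. The first $S$ levels of the tree involve finitely many seed coordinates.

For a leaf $\ell$ of depth at most $S$, let $\Phi_\ell$ be its output map. Let $E_\ell$ be the definable set of pairs $(W,z)$ that reach $\ell$ and satisfy $\Phi_\ell(W,z)\in T_W$. By Fubini's theorem, there is a frame $W_0$ with the following property: for almost every seed, $(W_0,z)\in E_\ell$ implies that $z$ belongs to one of the sets
$$Z_{\ell,j}=\{z:\ (W,z)\in E_\ell\text{ for all frames }W\text{ with }\|W-W_0\|_F<1/j\},\qquad j\ge1.$$

Suppose that all images $\Phi_\ell(W_0,Z_{\ell,j})$ are null in $T_{W_0}$. The complement of their union in $T_{W_0}$ has tangent Gaussian measure one, but the program hits it with probability at most $(1-\eta)/2$. This contradicts the total variation bound.

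So one image has nonempty interior. On a neighborhood of some $y_0\in T_{W_0}$, there is then a $C^2$ map $y\mapsto z(y)\in Z_{\ell,j}$ with $\Phi_\ell(W_0,z(y))=y$.

Complete $W_0$ to an orthogonal matrix $[W_0,W_\perp]$. For small $X,Y\in\mathbb R^{(m-r)\times r}$, put
$$W(X)=(W_0+W_\perp X)(I+X^TX)^{-1/2},\qquad \Phi(X,Y)=\Phi_\ell\big(W(X),z(y_0+W_\perp Y)\big).$$
On both manifolds, $W(X)^T\Phi+\Phi^TW(X)=0$. Differentiating once in $X$ and once in $Y$ at the origin gives
$$X^TY+Y^TX=-W_0^T\Phi_{XY}-\Phi_{XY}^TW_0.$$

Each input depends only on $X$, and each seed coordinate only on $Y$. By Lemma 7, all entries on the right lie in the span of $2S$ rank-one bilinear forms. Support $X$ on its first $\lfloor r/2\rfloor$ columns and $Y$ on the remaining columns. An off-diagonal block on the left is then a general matrix product. Hence
$$\mathrm R\big\langle\lfloor r/2\rfloor,m-r,\lceil r/2\rceil\big\rangle\le2S\le\frac{4\mathsf C}{1-\eta}.\qquad\square$$

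### B.5 Proof of Theorem 5

Let $\gamma\le\lambda/8$ be the error. In Appendix A.4, take the cap $\{v:\|v-\mathbf e_3\|_2<\Delta\}$. For $a\in J$, let $\mathsf E_a$ be the union of three events:

- $\mathsf E_a^1$: $Y_a(p,t)\to0$ as $t\to0$.
- $\mathsf E_a^2$: the quantity $\liminf_{t\to0}|Y_a(p[\sigma,v],t)|$ tends to infinity as $\sigma\to\infty$, or does so as $\sigma\to0$.
- $\mathsf E_a^3$: $Y_a(p[1,\mathbf e_3],t)\to0$, while $\liminf_{t\to0}|Y_a(p[1,v],t)|>0$.

**A hidden index gives one of these events.** Suppose that the run is short and $a$ is hidden. Let $q(\sigma,v)t^e$ be the first nonzero term of the series in Lemma 9, if there is one, and write $q=\sum_j\sigma^jq_j(v)$. A polynomial that does not vanish identically on $\mathbb S^2$ is nonzero almost everywhere on it.

If the series is zero or $e>0$, then $\mathsf E_a^1$ holds. If $e<0$, or if $e=0$ and $q_j\not\equiv0$ for some $j\neq0$, then $\mathsf E_a^2$ holds for almost every $v$.

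In the remaining case, $e=0$ and $q=q_0\not\equiv0$. Since $q\in\mathcal P^-$, the function $q_0$ is odd under $(v_1,v_2)\mapsto(-v_1,-v_2)$. It therefore vanishes at $\mathbf e_3$, and $\mathsf E_a^3$ holds for almost every $v$.

**Accuracy bounds the first two events.** We have $\|y-g\|_G=\|Y-u\|_2$, and $u_a^2>1/(2|J|)$ for $a\in J$. Hence
$$\liminf_{t\to0}\ \min\{1,\|Y(p,t)-u\|_2^2\}\ \ge\ \frac1{2|J|}\sum_{a\in J}\mathbf 1[\mathsf E_a^1].$$
Fatou's lemma gives $\sum_a\mathbb P(\mathsf E_a^1)\le2\gamma|J|$.

Under either alternative in $\mathsf E_a^2$, the truncated squared error at $p[\sigma,v]$ has iterated lower limit one. Two applications of Fatou's lemma bound the probability of each alternative by $\gamma$. So $\mathbb P(\mathsf E_a^2)\le2\gamma$.

**Privacy bounds the third event.** Fix $p$ and $v$. The inputs at $p[1,v]$ and $p[1,\mathbf e_3]$ have the same $T$ and $G$. Their gradients are at distance $\rho\|v-\mathbf e_3\|_2\le\Delta$.

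For $\theta>0$, let $\pi_\theta$ be the probability over the seed that $Y_a(p[1,\mathbf e_3],t)\to0$ and $\liminf_t|Y_a(p[1,v],t)|>\theta$. Apply privacy to the set $\{y:|(T^{-1}y)_a|>\theta\}$ and let $t\to0$. Fatou's lemma gives
$$\pi_\theta\le e^\epsilon(1-\pi_\theta)+\delta,$$
that is, $\pi_\theta\le1-\lambda$. Letting $\theta\to0$ and averaging over $(p,v)$ yields $\mathbb P(\mathsf E_a^3)\le1-\lambda$.

**Combining the bounds.** We obtain
$$\sum_{a\in J}\mathbb P(\mathsf E_a)\le(1-\lambda+4\gamma)|J|\le(1-\lambda/2)|J|.$$
Lemma 10 with $\alpha=\lambda/2$ proves the first assertion.

For $\mathrm{SPD}(m)$, use the isometric embeddings $\iota/\sqrt2$ (AI) and $\iota$ (BW) from Appendix B.3. Run the given mechanism on the embedded gradient and project its output orthogonally onto the embedded subspace. Projection preserves privacy, does not increase the error, and amounts to reading one column. This gives a gradient mechanism in dimension $m-1$ with $\mathcal O(m)$ additional operations, and the second assertion follows. □
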